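\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sC}{\mathsf{C}}

\begin{document}
\title{\LARGE\bf Age of Information under Coded Randomized Policies
in Two-User Broadcast Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Chen and Saeedi Bidokhti computed the Age of Information (AoI) of
stationary randomized policies that mix two uncoded actions and one XOR
action, on a memoryless two-user broadcast erasure channel with feedback
and fresh packets in every slot. For symmetric channels and equal weights,
they deduced a criterion for coding to strictly lower the optimal age.
Both results are proved here by elementary means, chiefly one mean waiting
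time and the convexity of $1/x$. The proof also shows that, within this
class of policies, the optimum is uncoded for every such channel,
symmetric or not, and all positive weights. This agrees with the
criterion, whose condition for a strict gain requires a probability to be
negative. The strict gain is recovered as a property of the age formula at
those parameter values.

\begin{IEEEkeywords}
Age of Information, Broadcast Packet Erasure Channels, Network Coding,
Randomized Policy, Waiting Time
\end{IEEEkeywords}

\section{Introduction}

A remote monitor is useful only while its information is recent. Age of
Information (AoI), the time elapsed since the freshest delivered update
was generated, quantifies this requirement \cite{KYG}. When one
transmitter serves several users, their ages compete for the channel.
Kadota et al.\ \cite{Kadota} analyzed uncoded scheduling in this setting,
including stationary randomized policies.

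On a broadcast packet erasure channel (BPEC) with feedback, the
transmitter may also XOR two packets that were each overheard by the wrong
user. Georgiadis and Tassiulas \cite{GT} used this operation to achieve
the two-user capacity region. Chen and Saeedi Bidokhti \cite{CS} studied
its effect on age. Other coded schemes address updates of several symbols
\cite{FY} and tradeoffs between age and rate \cite{CLWS}.

Exact age calculations are available for related memoryless networks. On a
line, age accumulates hop by hop \cite{TKM,YatesLine}. Systems with a
direct link and a relay have been treated through areas under the age
curve \cite{LCZL} and through balance equations \cite{ZX}. For gossip
networks, Selen et al.\ \cite{SNAV} compute age distributions in discrete
time, and Yates \cite{YatesGossip} uses stochastic hybrid systems to
obtain linear equations for the mean ages of sets of nodes. On two nodes,
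those equations give a continuous-time counterpart of our age formula.
Maranzatto and Michelen \cite{MM} represent age in gossip networks as a
first-passage time. Our age analysis is an elementary instance of that
idea.

In this work, we give a short proof of the main result of \cite{CS}. It
consists of a formula for the expected weighted sum AoI (EWSAoI) of
three-action randomized policies \cite[Theorem~2]{CS} and the following
criterion \cite[Lemma~3, Theorem~3]{CS}. Let both users have the same
weight and the same erasure probability $\epsilon$, and let
$\epsilon_{12}$ be the probability of a simultaneous erasure. Then the
best coded and uncoded randomized policies tie if
$\epsilon_{12}-2\epsilon+1\geq0$, and coding wins strictly otherwise.
The proof in \cite{CS} splits the age curve into renewal intervals, finds
the law of the age at a delivery, and finds the law of the inter-delivery
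time by a case analysis with nested geometric sums. It then combines three
moments into a rational function and differentiates it.

Our proof has two steps. First, the limiting mean age equals the mean of a
wait made of at most two geometric stages. Second, convexity shows that
the coded slots can be shared between the two uncoded actions at no loss
to either user. This step needs no differentiation and no symmetry. It
shows that coding never lowers the optimal EWSAoI \emph{within this class
of policies}. Indeed, $\epsilon_{12}-2\epsilon+1$ is the probability that
both users receive a transmission, so the second case of the criterion
contains no channel. We are not aware of an earlier mention of this fact.
So that nothing in the original statement is lost, we also prove the
second case as an assertion about the formula. No outside result on age is
used. The lower bound and the Max-Weight analysis of \cite{CS} are
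separate results and are not treated.

Section~\ref{sec:model} fixes the model, Section~\ref{sec:random} proves
the formula and the criterion, and Section~\ref{sec:discussion} revisits
the numerical example of \cite{CS}. The appendices only reconcile our
conventions and notation with those of \cite{CS}.

\section{System Model}\label{sec:model}

The model is that of \cite{CS}. In slot $k=1,2,\ldots$, user
$i\in\{1,2\}$ receives the transmission if $Z_i(k)=1$ and loses it if
$Z_i(k)=0$. The pairs $(Z_1(k),Z_2(k))$ are iid over time and are fed back
to the encoder. Write
\[
\epsilon_i=\Pr(Z_i=0)<1,\qquad \epsilon_{12}=\Pr(Z_1=Z_2=0).
\]
Given that some user receives a transmission, user $i$ misses it with
probability
\[
\rho_i=\frac{\epsilon_i-\epsilon_{12}}{1-\epsilon_{12}}
      =1-\frac{1-\epsilon_i}{1-\epsilon_{12}}\in[0,1).
\]
Under this conditioning the users cannot both miss it, so
\begin{equation}\label{eq:rho}
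\rho_1+\rho_2\leq1.
\end{equation}

The encoder keeps two buffers of size one for each user $i$. The buffer
$Q_1^{(i)}$ is overwritten with a newly generated packet at the start of
every slot. The buffer $Q_2^{(i)}$ is empty or holds a packet for user $i$
that only the other user has received. The action $A(k)$ is one of the
following.
\begin{itemize}
\item $A(k)=i\in\{1,2\}$ sends the packet in $Q_1^{(i)}$. If user $i$
receives it, it is delivered and $Q_2^{(i)}$ is emptied. If only the other
user receives it, it overwrites $Q_2^{(i)}$.
\item $A(k)=3$ sends the XOR of the contents of $Q_2^{(1)}$ and
$Q_2^{(2)}$, an empty buffer contributing zero. If user $i$ receives it
and $Q_2^{(i)}$ is non-empty, the user cancels the part it already knows.
The packet in $Q_2^{(i)}$ is then delivered and removed.
\end{itemize}

\begin{definition}
The age of user $i$ is $h_i(k)=k-t$, where $t$ is the generation slot of
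the freshest of its own packets delivered to it before slot $k$.
\end{definition}

The initial state is fixed and arbitrary, with the packets held by the
users and by $Q_2^{(1)},Q_2^{(2)}$ generated before slot~$1$. These are
the dynamics \cite[(1)--(2)]{CS}, where an empty buffer delivers nothing,
as made explicit in \cite[Appendix~D]{CS}.

\subsection{A Sample Path}

Fix a user $i$, and label a slot
\begin{itemize}
\item $\sD$ (direct) if $A=i$ and $Z_i=1$;
\item $\sO$ (overheard) if $A=i$ and only the other user receives;
\item $\sC$ (coded) if $A=3$ and $Z_i=1$.
\end{itemize}
Other slots have no label. The labels ignore the buffers: a slot can be
$\sC$ even when $Q_2^{(i)}$ is empty. Call an interval of slots
\emph{good} if it contains a $\sD$, or an $\sO$ and a later~$\sC$.

\begin{lemma}\label{lem:good}
For $1\leq n<k$, we have $h_i(k)\leq n$ if and only if the interval
$\{k-n,\ldots,k-1\}$ is good.
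\end{lemma}
\begin{proof}
The inequality says that some packet of user $i$ is both generated and
delivered in the interval. Such a packet is delivered at a $\sD$, or is
stored at an $\sO$ and delivered at a later $\sC$. Conversely, a $\sD$
delivers such a packet. After an $\sO$, the buffer $Q_2^{(i)}$ holds a
packet generated in the interval until the next $\sD$ or $\sC$, and a
$\sC$ delivers it.
\end{proof}

\subsection{The Expected Weighted Sum AoI}

For weights $\alpha_1,\alpha_2\geq0$ with sum $1$, put
\[
J_T=\frac1{2T}\sum_{k=1}^{T}\sum_{i=1}^{2}\alpha_ih_i(k).
\]
The EWSAoI of a policy is $\lim_{T\to\infty}\E[J_T]$. For the policies
below, one may equally take the limit before the expectation
(Appendix~\ref{app:limit}).

\section{Coded Randomized Policies}\label{sec:random}

A (coded) randomized policy is a probability vector
$\mu=(\mu_1,\mu_2,\mu_3)$. Its actions are iid with law $\mu$ and
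independent of the channel. It is \emph{uncoded} if $\mu_3=0$. We write
$\E[J^R]$ for its EWSAoI. If $\mu_i=0$ for a user $i$, then
$h_i(k)\geq k$, and the EWSAoI is infinite when $\alpha_i>0$. We therefore
take $\mu_1,\mu_2>0$ throughout.

\subsection{Age Analysis}

\begin{theorem}\label{thm:age}
Under a randomized policy with $\mu_1,\mu_2>0$, the mean age $\E[h_i(k)]$
converges to
\begin{equation}\label{eq:H}
H_i(\mu)=\frac1{1-\epsilon_i}
\left(\frac{1-\rho_i}{\mu_i}+\frac{\rho_i}{\mu_i+\mu_3}\right).
\end{equation}
Consequently,
\begin{equation}\label{eq:J}
\E[J^R]=\frac12\sum_{i=1}^2\alpha_iH_i(\mu).
\end{equation}
\end{theorem}
\begin{proof}
The labels are iid. Let $W$ be the least $n$ for which $\{1,\ldots,n\}$ is
good. To reach $W$, first wait for a $\sD$ or an $\sO$, which has
probability $\mu_i(1-\epsilon_{12})$ per slot. With probability $\rho_i$
that slot is an $\sO$. In this case wait further for a $\sD$ or a $\sC$,
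which has probability $(\mu_i+\mu_3)(1-\epsilon_i)$ per slot. Hence
\[
\E[W]=\frac1{\mu_i(1-\epsilon_{12})}
+\frac{\rho_i}{(\mu_i+\mu_3)(1-\epsilon_i)}=H_i(\mu).
\]

Every interval of $n$ slots is good with probability $\Pr(W\leq n)$. By
Lemma~\ref{lem:good}, $\min\{h_i(k),k\}$ and $\min\{W,k\}$ therefore have
the same law. Since $h_i(k)\leq k+h_i(1)$,
\[
0\leq\E[h_i(k)]-\E[\min\{W,k\}]\leq h_i(1)\Pr(W\geq k).
\]
Thus $\E[h_i(k)]\to\E[W]$, and averaging over $k$ gives \eqref{eq:J}.
\end{proof}

\begin{remark}\label{rem:same}
Formula \eqref{eq:J} equals the longer expression of
\cite[Theorem~2]{CS} wherever the latter is defined. The algebra is in
Appendix~\ref{app:same}.
\end{remark}

\subsection{General BPECs}

The parenthesis in \eqref{eq:H} is an average of two values of $1/x$.
This tells us how to redistribute the coded slots.

\begin{theorem}\label{thm:general}
Consider any channel of Section~\ref{sec:model} and any randomized policy
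$\mu$ with $\mu_1,\mu_2>0$. The uncoded policy
\[
\nu=\big(\mu_1+\rho_1\mu_3,\ \mu_2+(1-\rho_1)\mu_3,\ 0\big)
\]
satisfies $H_i(\nu)\leq H_i(\mu)$ for both users. If
$\alpha_1,\alpha_2>0$, the optimal randomized policy is unique and
uncoded. It has $\mu_i^*\propto\sqrt{\alpha_i/(1-\epsilon_i)}$ for
$i=1,2$, and its EWSAoI is
\begin{equation}\label{eq:opt}
\frac12\left(\sqrt{\frac{\alpha_1}{1-\epsilon_1}}
+\sqrt{\frac{\alpha_2}{1-\epsilon_2}}\right)^2.
\end{equation}
\end{theorem}
\begin{proof}
By the convexity of $1/x$ and then by \eqref{eq:rho},
\[
\frac{1-\rho_i}{\mu_i}+\frac{\rho_i}{\mu_i+\mu_3}
\geq\frac1{\mu_i+\rho_i\mu_3}\geq\frac1{\nu_i}.
\]
Dividing by $1-\epsilon_i$ gives $H_i(\mu)\geq H_i(\nu)$.

Suppose $\mu_3>0$ and take $i=2$. The first inequality is strict if
$\rho_2>0$, and the second is strict if $\rho_2=0$. So with positive
weights only uncoded policies can be optimal. Their EWSAoI is
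$\frac12\sum_i\alpha_i/((1-\epsilon_i)\nu_i)$ with $\nu_1+\nu_2=1$. By
the Cauchy--Schwarz inequality this is at least \eqref{eq:opt}, with
equality exactly at the stated probabilities.
\end{proof}

\begin{remark}
The optimum among uncoded policies is known from \cite{Kadota}.
Theorem~\ref{thm:general} says that it stays optimal when action $3$ is
allowed.
\end{remark}

\subsection{Symmetric BPECs}

Let $\alpha_1=\alpha_2=1/2$, $\epsilon_1=\epsilon_2=\epsilon$ and
$\rho=\rho_1=\rho_2$. The outcomes $(0,0)$, $(0,1)$, $(1,0)$, $(1,1)$ of
$(Z_1,Z_2)$ have probabilities
\[
\epsilon_{12},\quad\epsilon-\epsilon_{12},\quad
\epsilon-\epsilon_{12},\quad\epsilon_{12}-2\epsilon+1.
\]
Thus numbers $0\leq\epsilon_{12}\leq\epsilon<1$ describe a channel exactly
when $\epsilon_{12}-2\epsilon+1\geq0$. To cover every pair considered in
\cite{CS}, we let \eqref{eq:H}--\eqref{eq:J} \emph{define} $\E[J^R]$ for
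the remaining pairs. The next statement contains Lemma~3 and Theorem~3 of
\cite{CS}.

\begin{theorem}\label{thm:sym}
Let $\alpha_1=\alpha_2=1/2$, $\epsilon_1=\epsilon_2=\epsilon$ and
$0\leq\epsilon_{12}\leq\epsilon<1$.
\begin{enumerate}
\item[(a)] If $\epsilon_{12}-2\epsilon+1\geq0$, as holds for every
channel, the optimal coded and uncoded randomized policies have the same
EWSAoI. The unique optimum is $\mu_1=\mu_2=1/2$.
\item[(b)] If $\epsilon_{12}-2\epsilon+1<0$, the minimum of the expression
\eqref{eq:J} is strictly below its minimum subject to $\mu_3=0$. It is
attained only at $\mu_1=\mu_2=x^*$, where
\[
x^*=\frac{\sqrt{1-\epsilon}}
{\sqrt{1-\epsilon}+\sqrt{\epsilon-\epsilon_{12}}}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is a special case of Theorem~\ref{thm:general}. In (b) we have
$1/2<\rho<1$. Using $\mu_1+\mu_2+\mu_3=1$, regroup \eqref{eq:J} as
\[
\E[J^R]=\frac{f(\mu_1)+f(\mu_2)}{4(1-\epsilon)},\qquad
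f(x)=\frac{1-\rho}{x}+\frac{\rho}{1-x}.
\]
By Cauchy--Schwarz, $f(x)\geq(\sqrt{1-\rho}+\sqrt\rho)^2$ on $(0,1)$, with
equality only at $x=\sqrt{1-\rho}/(\sqrt{1-\rho}+\sqrt\rho)=x^*$. Since
$x^*<1/2$, the vector $(x^*,x^*,1-2x^*)$ is feasible and is the unique
minimizer. In particular it strictly beats the uncoded minimizer
$(1/2,1/2,0)$.
\end{proof}

\section{Numerical Results and Discussion}\label{sec:discussion}

The example in \cite[Fig.~3]{CS} has $(\alpha_1,\alpha_2)=(0.3,0.7)$,
$\epsilon_1=\epsilon_2=\epsilon$ and $\epsilon_{12}=\epsilon^2/5$, with
$0.5\leq\epsilon\leq0.9$. These parameters describe a channel only for
$\epsilon\leq5-2\sqrt5\approx0.528$.

At $\epsilon=0.5$, formula \eqref{eq:opt} gives $1.9165$, the value
plotted there for both randomized policies. At $\epsilon=0.9$, formula
\eqref{eq:opt} gives $9.583$, while \eqref{eq:J} at
$\mu=(0.194,0.360,0.446)$ gives $7.971$. These also match the plotted
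values. However, both users would then receive a transmission with
probability $-0.638$, so no channel realizes this gain.

Theorem~\ref{thm:general} concerns actions drawn without regard to the
state. A state-dependent policy, such as Max-Weight, can reserve the XOR
for slots in which both users profit from it. Our results do not rule out
a benefit of coding for such policies, or in the models of
\cite{FY,CLWS}.

\appendices

\section{Exchanging Limit and Expectation}\label{app:limit}

Let $\mu_1,\mu_2>0$ and fix $i$. Each $\sD$ resets $h_i$ to $1$ and
empties $Q_2^{(i)}$. After the first $\sD$, the age process thus splits
into iid cycles, each with a geometric length $L$ and total age at most
$L^2$. By the strong law of large numbers, the time average of $h_i$
converges almost surely, and hence so does $J_T$.

Moreover, $h_i(k)\leq\min\{h_i(k),k\}+h_i(1)$, so the equality of laws in
the proof of Theorem~\ref{thm:age} gives
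\[
\E[h_i(k)^2]\leq\E[(W+h_i(1))^2]<\infty
\]
for all $k$. The variables $J_T$ are therefore bounded in $L^2$ and
uniformly integrable, and $\E[\lim_TJ_T]=\lim_T\E[J_T]$.

\section{Proof of Remark~\ref{rem:same}}\label{app:same}

Fix $i$ and put
\begin{align*}
b&=\mu_i(\epsilon_i-\epsilon_{12}), & u&=\mu_i(1-\epsilon_{12}),\\
c&=\mu_3(1-\epsilon_i), & v&=(\mu_i+\mu_3)(1-\epsilon_i),
\end{align*}
and $s=u+c=v+b$. In \cite[Theorem~2]{CS}, the coefficient of $\alpha_i/2$
is
\begin{equation}\label{eq:old}
\frac{c/u^2-b/v^2}{c/u-b/v}+\frac{bc}{uvs}.
\end{equation}
Substituting $u=s-c$ and $v=s-b$ gives
\begin{align*}
cv-bu&=(c-b)s,\\
cv^2-bu^2&=(c-b)(s^2-bc).
\end{align*}
For $b\neq c$, expression \eqref{eq:old} is therefore
\[
\frac{s^2-bc}{uvs}+\frac{bc}{uvs}=\frac{v+b}{uv}
=\frac1u+\frac{\rho_i}{v}=H_i(\mu).
\]
For $b=c$, the first fraction in \eqref{eq:old} is $0/0$, while
Theorem~\ref{thm:age} still applies.

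\end{document}
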